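\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{rmk}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathrm{Sp}}
\newcommand{\Pen}{\mathrm{Pen}}
\newcommand{\PS}{\mathrm{PS}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\wh}{\widehat}
\newcommand{\proofof}[1]{\medskip\noindent\underline{\textit{Proof of} #1.}\par\nopagebreak\smallskip\noindent}
\newcommand{\done}{\hfill$\blacksquare$}

\title{A Short Proof of Consistency for Projected Statistical Methods with the Wasserstein Metric}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof that the \emph{projected} principal component analysis (PCA) and the \emph{projected} regression of Pegoraro and Beraha are consistent. Both methods see the data only through a mean and a covariance operator, and a one-line inequality controls how that operator changes when the data are replaced by splines. The original consistency statement for PCA follows at once, at every sample size and with no condition on eigenvalues or eigenfunctions. The regression results follow by subtracting two normal equations. No earlier consistency theorem is used. Two examples show where the choice of spline approximation and of penalty matters.
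\end{abstract}

\section{Introduction}

Many data sets consist of probability distributions on the real line. Under the 2-Wasserstein metric, such a distribution can be identified with its quantile function, so that the sample lies in a closed convex cone of $L_2([0,1])$.

\citet{PB}, henceforth PB, turn this into a statistical method in three steps. They replace the quantile functions by quadratic splines, run a linear PCA or regression, and project the output onto the cone. Their main theoretical result, in their Section~6, is that this procedure is consistent as the sample size $n$ and the spline dimension $J$ grow. This paper gives a simpler proof of that result.

\subsection{Previous work on consistency}

The only earlier proof we know of is the one in PB. For PCA, it approximates both the data and the leading empirical eigenfunction by splines. To approximate the eigenfunction, it assumes that the population eigenfunctions are smooth and invokes the consistency of functional PCA \citep{DPR,QZ}. For regression, it compares the estimator with that of \citet{PS}, and takes existence, uniqueness and consistency from their manuscript.

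Consistency of the related \emph{convex} PCA is studied by \citet{BGKL} and \citet{CW} through $\Gamma$-convergence. The latter treat sampling and discretization separately. They require the discretization to map the convex set into itself, and a condition of this kind also appears below.

Our tools are classical. The eigenvector bound is Lemma~4.3 of \citet{Bosq}, a relative of the theorem of \citet{DK}. Comparing a penalized estimator with its population version is standard in kernel ridge regression \citep{SZ}; the closest argument is that of \citet{PM} for Hilbert-valued responses. Shrinking towards an interior point is a familiar way to prove convergence of convex sets in the sense of \citet{Mosco}. Building a monotone spline by approximating the derivative is the idea of PB's Proposition~7. We prove what we need of each of these.

\subsection{Our contribution and outline}

The simplification comes from comparing covariance operators instead of optimization problems. Once the data are splines, their principal directions are automatically splines, so no eigenfunction has to be approximated. In regression, PB's estimator, the estimator of \citet{PS} and the penalized population fit are one function evaluated at three covariance operators. A single stability estimate therefore handles both the spline error and the sampling error.

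The statements of PB, numbered as in their arXiv version, correspond to ours as follows.
\begin{center}
\begin{tabular}{l|l|l}
Statement & In PB & Here\\ \hline
Spline approximation and projection & Proposition 7, Lemma 2 & Proposition \ref{prop:spline}\\
Optimal value of the PCA problem & Proposition 8 & Proposition \ref{prop:value}\\
Principal directions and components & Text after Proposition 8 & Proposition \ref{prop:pca}\\
Regression kernel and predictions & Proposition 9, Corollary 1 and after & Proposition \ref{prop:reg}
\end{tabular}
\end{center}

Two points left implicit in PB have to be settled. First, their informal claim that projections onto the principal components converge is false for some monotone spline approximations. We prove it for a linear monotone one. Second, their Corollary~1 holds in expectation when the penalty includes the norm of the kernel, as their text describes it. If only derivatives are penalized, it holds on an event of probability tending to one, and the full expectation can be infinite.

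Section~\ref{sec:prelim} fixes notation and states the covariance inequality. Section~\ref{sec:models} defines the estimators, Section~\ref{sec:asympt} states the results, and Section~\ref{sec:disc} concludes. The proofs are in Appendix~\ref{sec:proofs} and the two counterexamples in Appendix~\ref{sec:limits}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Wasserstein space and metric projection}

Let $H=L_2([0,1])$, and let $X\subset H$ be the closed convex cone of nondecreasing functions. Sending a measure to its quantile function is an isometry from $\mathcal W_2(\R)$ onto $X$ \citep{PZ}, so we work in $X$ throughout. The metric projection $\Pi_B$ onto a nonempty closed convex set $B$ is $1$-Lipschitz and satisfies
\begin{equation}\label{eq:pyth}
\|q-\Pi_Bv\|^2\le\|v-q\|^2-\|v-\Pi_Bv\|^2,\qquad q\in B.
\end{equation}

\subsection{Covariance operators}

Operators carry the Hilbert--Schmidt norm and inner product; this norm dominates the operator norm. We write $u\otimes v$ for the operator $w\mapsto\langle v,w\rangle u$, whose norm is $\|u\|\|v\|$. A kernel $b\in L_2([0,1]^2)$ is identified, isometrically, with the operator $(bz)(t)=\int_0^1b(t,s)z(s)\,ds$.

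For a list $\bx=(x_1,\dots,x_n)$ in a separable Hilbert space, put
\[
\bar x=\frac1n\sum_ix_i,\qquad |\bx|^2=\frac1n\sum_i\|x_i\|^2,\qquad S(\bx)=\frac1n\sum_ix_i\otimes x_i .
\]
The sample covariance of $\bx$ is $S$ applied to the centered list $(x_i-\bar x)_i$.

\begin{lemma}\label{lem:cov}
\begin{enumerate}
\item[(a)] For any two lists of length $n$,
\[
\|S(\bx)-S(\ba)\|\le|\bx-\ba|\,(|\bx|+|\ba|).
\]
The same bound holds for the difference of their sample covariances.
\item[(b)] Let the $x_i$ be i.i.d.\ with mean $m$, covariance $\Sigma$ and $M^4=\E\|x_1-m\|^4<\infty$, and let $\Sigma_n$ be their sample covariance. Then $\E\|\bar x-m\|^2\le M^2/n$ and $\E\|\Sigma_n-\Sigma\|^2\le8M^4/n$.
\end{enumerate}
\end{lemma}

We use two textbook inequalities. Weyl's inequality, which is immediate from the min--max formula, says that the $h$-th largest eigenvalues of two compact positive operators differ by at most the operator norm of their difference. Poincar\'e's inequality gives $\|b-\iint b\|\le\|\nabla b\|$ for $b\in C^1([0,1]^2)$.

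\section{Empirical Projected Models}\label{sec:models}

For $J\ge3$, let $H_J$ be the $J$-dimensional space of $C^1$ quadratic splines on $J-2$ equal subintervals of $[0,1]$, and let $X_J=X\cap H_J$. PB work with B-spline coefficients. In their notation $X_J$ is $\R^{J\uparrow}$, and $\|\cdot\|_E$ and $\|\cdot\|_{E\otimes E}$ are the $L_2$ norms of the corresponding functions and kernels.

The observations $x_1,\dots,x_n$ are i.i.d.\ with mean $m$ and finite fourth moment. They lie in $X$ for PCA and in $X\times X$ for regression. Each $x_i$ is replaced by an approximation $a_i$, in $H_J$ or $H_J\times H_J$, which may be any measurable function of the sample. The approximation error is measured by
\[
\eta=|\bx-\ba|,\qquad e=(\E\eta^2)^{1/2}.
\]
Let $\Sigma$, $\Sigma_n$ and $\wh\Sigma$ be the covariances of the population, of $\bx$ and of $\ba$. Lemma~\ref{lem:cov}(a) and the triangle inequality give
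\begin{equation}\label{eq:delta}
\delta:=\|\wh\Sigma-\Sigma\|\le\|\Sigma_n-\Sigma\|+\eta(2|\bx|+\eta),\qquad \|\bar a-m\|\le\|\bar x-m\|+\eta .
\end{equation}

\subsection{Empirical PCA}

Let $(\lambda_h,w_h)$ and $(\wh\lambda_h,\wh w_h)$ be orthonormal eigenpairs of $\Sigma$ and $\wh\Sigma$, ordered by decreasing eigenvalue, with signs chosen so that $\langle\wh w_h,w_h\rangle\ge0$. The range of $\wh\Sigma$ lies in $H_J$, so we can take $\wh w_1,\dots,\wh w_J\in H_J$. These are the principal directions that PB compute. For $k\le J$, the population and empirical projected principal components are
\[
U=\big(m+\Sp(w_1,\dots,w_k)\big)\cap X,\qquad \wh U=\big(\bar a+\Sp(\wh w_1,\dots,\wh w_k)\big)\cap X,
\]
where $\Sp$ denotes the linear span.

\subsection{Empirical Regression}

Here the $x_i$ are copies of a pair $(Z,Y)$. Fix weights $\omega_0,\omega_1,\omega_2\ge0$ and set
\[
\Pen(b)=\omega_0\|b\|^2+\omega_1\|\partial_sb\|^2+\omega_2\|\partial_tb\|^2 .
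\]
PB describe a penalty with $\omega_0>0$, while their closed-form solution shows only derivative terms. We cover both. The smoothing parameter is $\rho\in(0,1]$, since a larger value can be absorbed in the weights.

Consider any law of a pair $(z,y)$, with covariance $\Sigma'$ and centered version $(z^\circ,y^\circ)$. The operators $C'=\E[z^\circ\otimes z^\circ]$ and $D'=\E[y^\circ\otimes z^\circ]$ are blocks of $\Sigma'$. Define the seminorm $\|b\|_{C'}^2=\langle b,bC'\rangle=\E\|bz^\circ\|^2$. Up to a constant, the criterion $\E\|y^\circ-bz^\circ\|^2+\rho\,\Pen(b)$ equals
\begin{equation}\label{eq:crit}
Q'(b)-2\langle b,D'\rangle,\qquad\text{where } Q'(b)=\|b\|_{C'}^2+\rho\,\Pen(b).
\end{equation}
We minimize \eqref{eq:crit} over spline kernels $b\in H_J\otimes H_J$ for three laws. The population gives a deterministic kernel $\beta_\rho$. The empirical law of $\bx$ gives the estimator $\wh\beta_{\PS}$ of \citet{PS}. The empirical law of $\ba$ gives PB's estimator $\wh\beta_J$. The symbols $C,D,Q$ without primes refer to the population.

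Writing $\bar a=(\bar a_Z,\bar a_Y)$, the fitted linear model is $\wh\Gamma(z)=\bar a_Y+\wh\beta_J(z-\bar a_Z)$, and the projected regression is $\Pi_{X_J}\circ\wh\Gamma$.

\section{Asymptotic Properties}\label{sec:asympt}

\subsection{Convergence of Monotone Splines}

For $f\in C^1([0,1])$, let $T_Jf\in H_J$ be the function that equals $f(0)$ at $0$ and whose derivative is the piecewise linear interpolant of $f'$ at the knots.

\begin{prop}\label{prop:spline}
\begin{enumerate}
\item[(a)] The map $T_J$ is linear and sends nondecreasing functions into $X_J$. Moreover $T_Jf\to f$ in $C^1$, and $\|T_Jf-f\|_\infty\le\frac98\|f'''\|_\infty J^{-2}$ whenever $f'''\in L_\infty$.
\item[(b)] For each $v\in H$, the number $r_J(v)=\|\Pi_{X_J}v-\Pi_Xv\|$ is at most $\|v\|$ and tends to $0$ as $J\to\infty$. For all $v'\in H$,
\begin{equation}\label{eq:proj}
\|\Pi_{X_J}v'-\Pi_Xv\|\le\|v'-v\|+r_J(v).
\end{equation}
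\end{enumerate}
\end{prop}

\begin{rmk}\label{rmk:e}
PB's smoothness assumptions, (P2) for PCA and (R3) for regression, bound the third derivatives of the data uniformly. (Assumption (P2) allows $L_2$ limits of such functions, but the bound passes to the limit, as one sees by integrating against test functions.) The choice $a_i=T_Jx_i$ then gives $\eta=O(J^{-2})$, with a deterministic constant. Without any smoothness, projecting the data onto $X_J$ or $H_J$ gives $e\to0$ as $J\to\infty$, uniformly in $n$, by part (b) and dominated convergence. For pairs, these maps act on each coordinate.
\end{rmk}

\subsection{Consistency}

\subsubsection{PCA}

PB's Proposition~8 asserts that the optimal values of the PCA problem for the data and for their splines can be made arbitrarily close. This is a consequence of a deterministic inequality.

\begin{prop}\label{prop:value}
For all $n$, $J$, $\bx\in H^n$ and $\ba\in H_J^n$, with $\eta=|\bx-\ba|$,
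\[
\bigg|\max_{w\in H,\,\|w\|=1}\frac1n\sum_i\langle x_i,w\rangle^2-\max_{w\in H_J,\,\|w\|=1}\frac1n\sum_i\langle a_i,w\rangle^2\bigg|\le\eta\,(2|\bx|+\eta).
\]
\end{prop}

The inequality applies to centered and uncentered data alike. We have $\E|\bx|^2=\E\|x_1\|^2$, and $\sup_n|\bx|<\infty$ almost surely by the law of large numbers. Under (P2), with $a_i=T_Jx_i$, the difference is therefore $O(J^{-2})$ uniformly in $n$, both in mean and almost surely. PB's assumptions of simple eigenvalues (P4) and smooth eigenfunctions (P5) are not needed.

We turn to the directions and the components. For the components we use an assumption that PB make throughout their paper:
\begin{itemize}
\item[(I)] The mean $m$ is interior to the convex hull of the support of $x_1$, relative to its affine hull.
\end{itemize}

\begin{prop}\label{prop:pca}
Suppose that $\gamma=\min_{h\le k}(\lambda_h-\lambda_{h+1})>0$, and let $n,J\to\infty$ in any way such that $e\to0$.
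\begin{enumerate}
\item[(a)] We have $\E\delta=O(n^{-1/2}+e)$ and, for $h\le k$,
\[
|\wh\lambda_h-\lambda_h|\le\delta,\qquad\|\wh w_h-w_h\|\le2\sqrt2\,\delta/\gamma .
\]
\item[(b)] If also (I) holds, the data are $C^1$ and $a_i=T_Jx_i$, then $\Pi_{\wh U}x^*\to\Pi_Ux^*$ in probability for every $x^*\in H$.
\end{enumerate}
\end{prop}

\subsubsection{Regression}

We make the following assumptions.
\begin{itemize}
\item[(A1)] $Y=\Gamma(Z)+\varepsilon$, where $\Gamma(z)=\alpha+\beta z$ with $\alpha\in H$ and $\beta\in L_2([0,1]^2)$. The error $\varepsilon$ is centered and uncorrelated with $Z$.
\item[(A2)] There is a constant $K$ such that $\|x_i\|\le K$ and $\|a_i\|\le K$ almost surely.
\item[(A3)] If $\omega_0=0$, then $\omega_1,\omega_2>0$ and $\sigma^2=\mathrm{Var}\big(\int_0^1Z\big)>0$.
\end{itemize}
Assumption (A1) is PB's model (R1)--(R2). Assumption (A2) follows from their (R3) for each approximation in Remark~\ref{rmk:e}. The variance condition in (A3) is needed to define $\wh\beta_{\PS}$: if $\omega_0=\sigma=0$, adding a constant to the kernel leaves its criterion unchanged.

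If $\omega_0>0$, let $\Omega$ be the whole sample space. Otherwise let $\Omega$ be the event that $\|\Sigma_n-\Sigma\|$ and $\|\wh\Sigma-\Sigma\|$ are both at most $\sigma^2/2$. The symbol $\lesssim$ hides constants that depend only on $K$, the weights and, when $\omega_0=0$, on $\sigma$. They never depend on $n$, $J$ or $\rho$.

\begin{lemma}\label{lem:stab}
Assume (A2) and (A3). On $\Omega$, each of the three problems \eqref{eq:crit} has a unique minimizer, whose norm is $\lesssim\rho^{-1/2}$. The minimizers $b'$ and $b''$ of any two of them satisfy
\[
\rho\,\|b'-b''\|^2\lesssim Q'(b'-b'')\lesssim\rho^{-2}\,\|\Sigma'-\Sigma''\|^2 .
\]
\end{lemma}

Applying this lemma to $(\Sigma_n,\wh\Sigma)$ and to $(\Sigma,\wh\Sigma)$ gives the consistency of the regression.

\begin{prop}\label{prop:reg}
Assume (A1)--(A3).
\begin{enumerate}
\item[(a)] We have $\mathbb P(\Omega^c)\lesssim n^{-1}+e^2$. On $\Omega$, both estimators exist, are unique, and satisfy $\|\wh\beta_J-\wh\beta_{\PS}\|\lesssim\eta\,\rho^{-3/2}$.
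\item[(b)] Let $A(J,\rho)=\min_{b\in H_J\otimes H_J}\{\|b-\beta\|_C^2+\rho\,\Pen(b)\}$. Then
\[
\E\big[\mathbf 1_\Omega\,\|\wh\beta_J-\beta\|_C^2\big]\lesssim\frac{n^{-1}+e^2}{\rho^2}+A(J,\rho),
\]
and $A(J,\rho)\to0$ as $J\to\infty$ and $\rho\to0$, at any relative speed.
\item[(c)] Let $Z^*$ be a copy of $Z$ independent of the sample. If $J\to\infty$, $\rho\to0$ and $(n^{-1/2}+e)/\rho\to0$, then
\[
\E\big[\mathbf 1_\Omega\,\|\Pi_{X_J}\wh\Gamma(Z^*)-\Pi_X\Gamma(Z^*)\|^2\big]\to0 .
\]
\end{enumerate}
\end{prop}

Together with Remark~\ref{rmk:e}, part (a) gives PB's Proposition~9. Part (b) gives their Corollary~1, where $\|\cdot\|_C^2$ is written $\|\cdot\|_{\mathcal C_{\mathcal Z}}$: fix $\rho$ small, and then take $n$ and $J$ large. Part (c) says that the predicted distributions are consistent in the Wasserstein metric.

\section{Discussion}\label{sec:disc}

Sampling enters the argument through Lemma~\ref{lem:cov}(b), and the approximation of the data through the single number $\eta$. This is why the eigenfunctions need no smoothness and why $n$ and $J$ can grow at unrelated speeds. We have not tried to optimize the dependence on $\rho$, which would require finer information on $C$ and $\beta$.

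Only Proposition~\ref{prop:pca}(b) uses the form of the approximation as well as its accuracy. The reason is that $X$ has empty interior in $H$, so a small change in an affine subspace can greatly change its intersection with $X$.

\appendix

\section{Proofs}\label{sec:proofs}

\proofof{Lemma \ref{lem:cov}}
(a) Average the identity
\[
x_i\otimes x_i-a_i\otimes a_i=(x_i-a_i)\otimes x_i+a_i\otimes(x_i-a_i)
\]
and apply Cauchy--Schwarz. Centering is linear and does not increase $|\cdot|$, which gives the second claim.

(b) With $u_i=x_i-m$, we have $\Sigma_n-\Sigma=\frac1n\sum_i(u_i\otimes u_i-\Sigma)-\bar u\otimes\bar u$. Independent centered terms are orthogonal, so $\E\|\bar u\|^2\le M^2/n$ and the average on the right has mean square at most $M^4/n$. In $\E\|\bar u\|^4=n^{-4}\sum\E\langle u_i,u_j\rangle\langle u_k,u_l\rangle$, a term vanishes if some index occurs only once. At most $3n^2$ terms remain, each at most $M^4$. Hence $\E\|\Sigma_n-\Sigma\|^2\le2M^4/n+6M^4/n^2$. \done

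\proofof{Proposition \ref{prop:spline}}
(a) Piecewise linear interpolation is linear, preserves nonnegativity, and converges uniformly on continuous functions. On the mesh $\Delta=1/(J-2)\le3/J$, its error for $f'$ is at most $\Delta^2\|f'''\|_\infty/8$. Integrating gives the claims.

(b) Smooth nondecreasing functions are dense in $X$: truncate, extend by constants, and mollify. So for $p=\Pi_Xv$, part (a) gives $\mathrm{dist}(p,X_J)\to0$. By \eqref{eq:pyth} with $B=X$ and $q=\Pi_{X_J}v$,
\[
r_J(v)^2\le\mathrm{dist}(v,X_J)^2-\|v-p\|^2\le\big(\|v-p\|+\mathrm{dist}(p,X_J)\big)^2-\|v-p\|^2\to0 .
\]
The first inequality also gives $r_J(v)\le\|v\|$, since $0\in X_J$. Finally, \eqref{eq:proj} holds because $\Pi_{X_J}$ is $1$-Lipschitz. \done

\proofof{Proposition \ref{prop:value}}
The first maximum is the operator norm of $S(\bx)$. The second is the operator norm of $S(\ba)$, because this positive operator has its range in $H_J$. They differ by at most $\|S(\bx)-S(\ba)\|$, and Lemma~\ref{lem:cov}(a) applies with $|\ba|\le|\bx|+\eta$. \done

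\proofof{Proposition \ref{prop:pca}}
(a) The bound on $\E\delta$ follows from \eqref{eq:delta}, Lemma~\ref{lem:cov}(b) and Cauchy--Schwarz. The eigenvalue bound is Weyl's inequality. Every other eigenvalue of $\Sigma$ is at distance at least $\gamma$ from $\lambda_h$. Expanding $\wh w_h$ in an eigenbasis of $\Sigma$ and putting $c=\langle\wh w_h,w_h\rangle\in[0,1]$, we get
\[
\gamma\sqrt{1-c^2}\le\|(\Sigma-\lambda_h)\wh w_h\|=\|(\Sigma-\wh\Sigma)\wh w_h+(\wh\lambda_h-\lambda_h)\wh w_h\|\le2\delta .
\]
It remains to note that $\|\wh w_h-w_h\|^2=2(1-c)\le2(1-c^2)$.

(b) By the subsequence criterion for convergence in probability, we may assume that $\delta\to0$, $\eta\to0$ and $\bar x\to m$ almost surely. Then $\bar a\to m$, and for $h\le k$ we have $\wh w_h\to w_h$ and $\wh\lambda_h\to\lambda_h>0$.

Let $V$ be the closed span of the support of $x_1-m$. It contains the range of $\Sigma$, hence $w_1,\dots,w_k$, and almost surely it contains every $x_i-m$. By (I), and since $X$ is closed and convex, $m+u\in X$ for all sufficiently small $u\in V$.

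The scores $s_{ih}=\langle a_i-\bar a,\wh w_h\rangle$ have mean square $\wh\lambda_h$. The eigenvalue equation is the first identity below, and the second defines $v_h\in V$:
\[
\wh w_h=\frac1{n\wh\lambda_h}\sum_is_{ih}(a_i-\bar a),\qquad v_h=\frac1{n\wh\lambda_h}\sum_is_{ih}(x_i-\bar x).
\]
Thus $T_Jv_h=\wh w_h$, and $\|v_h-\wh w_h\|\le\eta\,\wh\lambda_h^{-1/2}$ by Cauchy--Schwarz. In particular $v_h\to w_h$.

Write $p=\Pi_Ux^*=m+\sum_hc_hw_h$ and fix $t\in(0,1)$. Then
\[
\bar x+t\sum_hc_hv_h=tp+(1-t)(m+u),\qquad\text{with } u\in V,\ u\to0,
\]
so this function eventually lies in $X$. Applying $T_J$ shows that $\bar a+t\sum_hc_h\wh w_h$ eventually lies in $\wh U$, and this point tends to $tp+(1-t)m$. Letting $t\uparrow1$, we find that $\wh p=\Pi_{\wh U}x^*$ satisfies $\limsup\|x^*-\wh p\|\le\|x^*-p\|$.

The $k$ coordinates of $\wh p-\bar a$ along the $\wh w_h$ are therefore bounded. So every subsequence of $\wh p$ has a further subsequence converging to a point of $m+\Sp(w_1,\dots,w_k)$. That point lies in the closed set $X$, hence in $U$, and is no farther from $x^*$ than $p$ is. It must equal $p$. \done

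\proofof{Lemma \ref{lem:stab}}
We first check that, on $\Omega$, each of the three forms satisfies
\begin{equation}\label{eq:coer}
\rho\,\|b\|^2\lesssim Q'(b).
\end{equation}
This is immediate if $\omega_0>0$. Otherwise write $b=c+b_0$ with $c=\iint b$, so that $\|b_0\|^2\lesssim\Pen(b)$ by Poincar\'e's inequality. On $\Omega$ we have $\langle1,C'1\rangle\ge\langle1,C1\rangle-\sigma^2/2=\sigma^2/2$. Hence $|c|\,\sigma/\sqrt2\le\|c\|_{C'}\le\|b\|_{C'}+K\|b_0\|$. It follows that $\|b\|^2\lesssim\|b\|_{C'}^2+\Pen(b)\le Q'(b)/\rho$.

By \eqref{eq:coer}, each problem has a unique minimizer. Writing $Q'(\cdot,\cdot)$ for the bilinear form of $Q'$, the normal equations are
\[
Q'(b',u)=\langle u,D'\rangle,\qquad Q''(b'',u)=\langle u,D''\rangle,\qquad u\in H_J\otimes H_J.
\]
Taking $u=b''$ and using Cauchy--Schwarz gives $Q''(b'')=\langle b'',D''\rangle\le K\|b''\|_{C''}\le KQ''(b'')^{1/2}$. So $Q''(b'')\le K^2$, and $\|b''\|\lesssim\rho^{-1/2}$ by \eqref{eq:coer}.

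Now take $u=b'-b''$ and subtract the two equations. Since $Q'$ and $Q''$ have the same penalty,
\[
Q'(u)=\big\langle u,\;D'-D''-b''(C'-C'')\big\rangle\le\|u\|\,(1+\|b''\|)\,\|\Sigma'-\Sigma''\|\lesssim\rho^{-1}Q'(u)^{1/2}\,\|\Sigma'-\Sigma''\|,
\]
where the last step uses \eqref{eq:coer}. This proves the lemma. \done

\proofof{Proposition \ref{prop:reg}}
By Lemma~\ref{lem:cov}, \eqref{eq:delta} and (A2), we have $\|\wh\Sigma-\Sigma_n\|\le2K\eta$ and
\begin{equation}\label{eq:ms}
\E\|\Sigma_n-\Sigma\|^2+\E\delta^2+\E\|\bar a-m\|^2\lesssim n^{-1}+e^2 .
\end{equation}

(a) Use Markov's inequality with \eqref{eq:ms}, and Lemma~\ref{lem:stab} for the pair $(\Sigma_n,\wh\Sigma)$.

(b) By (A1), $D=\beta C$. Up to a constant, the population criterion is therefore $\|b-\beta\|_C^2+\rho\,\Pen(b)$, and so $\|\beta_\rho-\beta\|_C^2\le A(J,\rho)$. Lemma~\ref{lem:stab} for the pair $(\Sigma,\wh\Sigma)$ gives $\|\wh\beta_J-\beta_\rho\|_C^2\lesssim\delta^2/\rho^2$ on $\Omega$. The bound follows from the triangle inequality and \eqref{eq:ms}.

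For a polynomial kernel $p=\sum_lf_l\otimes g_l$, the spline kernels $\sum_lT_Jf_l\otimes T_Jg_l$ converge to $p$ in $C^1$, so their penalties stay bounded. Hence $\limsup A(J,\rho)\le\|p-\beta\|_C^2\le K^2\|p-\beta\|^2$. Polynomials are dense in $L_2([0,1]^2)$, so $A(J,\rho)\to0$.

(c) With $m=(m_Z,m_Y)$,
\[
\wh\Gamma(Z^*)-\Gamma(Z^*)=(\wh\beta_J-\beta)(Z^*-m_Z)+(\bar a_Y-m_Y)-\wh\beta_J(\bar a_Z-m_Z).
\]
On $\Omega$, the mean square of the first term is the quantity bounded in (b). The mean squares of the other two are $\lesssim(n^{-1}+e^2)/\rho$, by \eqref{eq:ms} and $\|\wh\beta_J\|\lesssim\rho^{-1/2}$. Now apply \eqref{eq:proj}, noting that $\E\,r_J(\Gamma(Z^*))^2\to0$ by dominated convergence. \done

\section{Limitations of the consistency statements}\label{sec:limits}

\subsection{When the projected components do not converge}

Proposition~\ref{prop:pca}(b) does not extend to all monotone approximations of accuracy $O(J^{-2})$. Let $g(t)=t^3$ and $x_i=g+\xi_i$, where the $\xi_i$ are independent uniform signs. Then $m=g$, the only nonzero eigenvalue is $\lambda_1=1$, and $w_1=1$. Assumption (I) holds, and for $k=1$ we have $U=g+\R$. Take
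\[
a_i(t)=T_Jg(t)+\xi_i+J^{-2}(1+\xi_i)\,t .
\]
These splines lie in $X_J$ and are uniformly within $O(J^{-2})$ of the data. Once both signs have been observed, $\bar a+\Sp(\wh w_1)$ is the line of functions $T_Jg(t)+c+J^{-2}(1+c)t$, $c\in\R$. Since $(T_Jg)'(0)=0$, such a function is nondecreasing exactly when $c\ge-1$. For $x^*=g-2$ we therefore get $\Pi_{\wh U}x^*\to g-1$, whereas $\Pi_Ux^*=g-2$.

\subsection{When the expected regression error is infinite}

If $\omega_0=0$, the indicator in Proposition~\ref{prop:reg}(b) cannot be removed. Let $Z(t)=t+\xi$ and $Y(t)=t+\zeta$. Here $\xi=\exp(-1/R)$ with $R$ uniform on $(0,1)$, and $\zeta$ is an independent uniform sign. The data are already splines, so we take $a_i=x_i$. Assumptions (A1)--(A3) and PB's (R1)--(R3) hold with $\beta=0$.

Let $n\ge2$, and let $\theta$ be the least squares slope of the $\zeta_i$ on the $\xi_i$. The constant kernel $\theta$ minimizes the squared error and has zero penalty, so it is $\wh\beta_J$. Thus $\|\wh\beta_J-\beta\|_C^2=\theta^2\,\mathrm{Var}(\xi)$, and
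\[
\E[\theta^2\mid\xi_1,\dots,\xi_n]=\frac1{\sum_i(\xi_i-\bar\xi)^2}\ge\frac1{\sum_i\xi_i^2}.
\]
Restricting to the event $\max_iR_i\le r$ gives $\E\theta^2\ge r^n\exp(2/r)/n$ for every $r\in(0,1)$. Letting $r\downarrow0$ shows that the expected error is infinite for all $n\ge2$, $J$ and $\rho$.

\end{document}
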